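# Minimax Sample Size for Simultaneous Model and Moment Selection: Many Correlated Instruments, None Known to Be Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a linear model with $p$ regressors, $q$ instruments and $n$ observations, in which at most $k$ structural coefficients and moment violations are nonzero. No instrument has to be known to be valid, the first stage may be dense, and $q$ may far exceed $n$. We assume bounded variances, a sparse rank condition, and instrument covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_q\ge1$. For Gaussian data, a linear program estimates the coefficients and violations with squared error of order at most

$$\frac{k\log(p+q)}{n}\Big(1+\frac1n\sum_{j>n/8}\lambda_j^2\Big)$$

whenever this quantity is small. When the regressors are the only instruments and $2\le k\le q^\gamma$ with $\gamma<1$, we prove a lower bound of the same form over designs with a given eigenvalue envelope. This determines the minimax sample size up to a constant factor. In that model with sub-Gaussian data, uniformly consistent estimation is possible if and only if $n\gg(qk\log q)^{1/2}$ under bounded eigenvalues, and if and only if $n\gg(q^2k\log q)^{1/3}$ when the large eigenvalues are unrestricted. The Gaussian estimator uses a ridge parameter that can be negative. In an example, it is consistent while its version with any nonrandom nonnegative ridge is not.

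*Keywords and phrases:* GMM, invalid moments, many weak instruments, minimax lower bound, negative ridge.

*JEL No.* C13, C26, C55

## 1 Introduction

A researcher with many candidate regressors and instruments has to decide which regressors belong in the equation and which instruments are orthogonal to its error. Caner, Han and Lee (2015, CHL hereafter) make both decisions with one adaptive elastic net GMM estimator, building on Andrews and Lu (2001) and Cheng and Liao (2015). They argue that quadratic regularization matters because instruments are often highly correlated.

Their theory needs at least as many instruments known to be valid as there are regressors. It also needs fewer moments than observations and a moment covariance with bounded eigenvalues. They leave $q>n$ and many weak moments aside. This leaves a basic question open: how much data does simultaneous selection take, and how does the answer depend on the correlation among the instruments?

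We answer it under bounded variances, a lower bound on the instrument eigenvalues and a sparse rank condition. The answer is governed by

$$\rho(x)^2=1+\frac1x\sum_{j>x}\lambda_j^2,\qquad x>0. \tag{1}$$

For Gaussian data, squared error of order $\rho(n/8)^2k\log(p+q)/n$ is attained by a linear program, provided this is small. Over a class of designs with prescribed upper bounds on the eigenvalues, no estimator improves on the same expression with $\rho(8n)$, computed from those bounds. Thus the leading $n/8$ principal components cost nothing, however strong they are, while correlation spread over many more than $n$ directions is costly.

There are three further findings. First, the results apply when the regressors are the only instruments and nobody knows which of them are endogenous. For sub-Gaussian data and fixed $k$, up to logarithms, this model can have $n^2$ regressors under bounded eigenvalues and $n^{3/2}$ in general, and no more. Second, in the Gaussian model with bounded $k$ and separated nonzero parameters, we obtain confidence sets whose diameter matches a lower bound that applies even to an oracle. Third, regularization does matter, but here it acts on the weight matrix and the appropriate ridge can be negative.

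Several literatures are related. Gautier and Tsybakov (2011) and Fan and Liao (2014) allow $q>n$. The former use sup-norm relevance conditions, which deteriorate when each instrument is individually weak. The latter need valid instruments for the relevant regressors. Kang, Zhang, Cai and Small (2016) and Lin, Windmeijer, Song and Fan (2024) dispense with a known valid set for one endogenous regressor. They take direct effects to be sparse, whereas we follow CHL and take moment violations to be sparse. Tang, Kong and Wang (2023) avoid external instruments through a factor model for confounding.

With valid instruments and few regressors, Chao and Swanson (2005) and Mikusheva and Sun (2022) show that the concentration parameter must be compared with $\sqrt q$. Our $n^2$ boundary continues their condition beyond $q=n$. Carrasco (2012) and Hansen and Kozbur (2014) use positive ridge regularization in that setting. To our knowledge, the minimax role of (1) and the $n^{3/2}$ boundary are new.

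We also borrow from statistics. Kobak, Lomond and Sanchez (2020) and Tsigler and Bartlett (2023) found that a negative ridge can improve prediction, and we use the latter's division of the spectrum into a head and a tail. Our resolvent lemma is a deterministic equivalent of the kind in Knowles and Yin (2017) and Cheng and Montanari (2024), proved here for the shifts we need. The linear program is a Dantzig selector (Candès and Tao, 2007). Kong and Valiant (2018) study the related effect of an unknown covariance on estimating explained variance.

Section 2 defines the estimator. Section 3 gives the theory, Section 4 discusses computation, and Section 5 concludes. The Appendix contains the proofs.

## 2 Shifted Ridge GMM

### 2.1 The setup

We observe independent and identically distributed mean-zero vectors $(Y_i,X_i',Z_i')'$, $i=1,\dots,n$, with

$$Y_i=X_i'\beta_0+u_i,\qquad E[Z_iu_i]=F\tau_0. \tag{2}$$

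Here $X_i\in\mathbb R^p$ and $Z_i\in\mathbb R^q$ may share coordinates. The matrix $F$ consists of the $s$ columns of $I_q$ that correspond to doubtful moments. The case $F=I_q$ is allowed.

Let $\theta_0=(\beta_0',\tau_0')'\in\mathbb R^d$, where $d=p+s$. Its support is $\mathcal A$, and $\eta=\min_{j\in\mathcal A}|\theta_{0j}|$. Put

$$\Sigma=E[Z_iZ_i'],\qquad \Gamma=E[Z_iX_i'],\qquad G=[\Gamma,F].$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_q$. We write $Y,X,Z$ for the stacked data, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{HS}$ for the Frobenius norm. A vector is $j$-sparse if it has at most $j$ nonzero entries.

### 2.2 The estimator

Choose numbers $\bar\rho\ge1$ and $\ell\ge\log(2d)$, and let $L=C_1\bar\rho$ for a large absolute constant $C_1$. With $K=ZZ'$, define

$$\hat r=nL\Big(6-\Big\lfloor\frac{\operatorname{Eigmin}(K)}{nL}\Big\rfloor\Big),\qquad R=(K+\hat rI_n)^{-1},\qquad \hat m=\operatorname{tr}R. \tag{3}$$

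The inverse always exists. When $q\gg n$, the many small principal components add a large multiple of the identity to $K$, which acts as an unwanted ridge. The shift $\hat r$ removes it and leaves enough to dominate the fluctuations of $K$.

Writing $w=Y-X\beta$, the criterion is

$$\hat Q(\theta)=\|\tau\|^2+\frac{\|w\|^2}{n\hat m}-\Big(\frac w{\hat m}+ZF\tau\Big)'R\Big(\frac w{\hat m}+ZF\tau\Big). \tag{4}$$

We will show that it approximates the population GMM criterion with weight $(I+m\Sigma)^{-1}$, for a nonrandom $m$ of order $1/L$. Let $\hat S(\theta)=\frac12\nabla\hat Q(\theta)$, which is affine in $\theta$. The estimator is

$$\hat\theta\in\arg\min\Big\{\|\theta\|_1:\ \|\hat S(\theta)\|_\infty\le C_2\bar\rho\sqrt{\ell/n}\Big\}, \tag{5}$$

with $\hat\theta=0$ if the program is infeasible.

## 3 Statistical Theory

### 3.1 Assumptions

Fix $B\ge2$ and $0<\kappa\le1$, and let $J=\lceil64B/\kappa\rceil$. For $h=(v',t')'\in\mathbb R^p\times\mathbb R^s$, put $\|h\|_*^2=E(X_i'v)^2+\|h\|^2$.

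**Assumption 1.** *(i) $\Sigma\succeq I_q$, and $u_i$ and every coordinate of $X_i$ and $Z_i$ have variance at most $B$. (ii) $\theta_0$ is $k$-sparse, where $k\ge1$. (iii) $h'G'\Sigma^{-1}Gh\ge\kappa\|h\|_*^2$ for every $Jk$-sparse $h$.*

Part (i) permits $\lambda_1$ to be of order $q$. Part (iii) is a sparse counterpart of the full rank condition in CHL. Some such condition is needed, because all $k$-sparse parameters are identified exactly when $G$ has no nonzero $2k$-sparse null vector.

To interpret (iii), minimize $h'G'\Sigma^{-1}Gh$ over $t$ with a given support. The result is the variance of $X_i'v$ explained by the instruments outside that support. So sparse combinations of regressors must keep a first-stage $R^2$ of at least $\kappa$ after a few doubtful instruments are deleted. Each single instrument may be very weak.

**Assumption 2.** *Either (a) $(Y_i,X_i',Z_i')'$ is jointly normal, or (b) every linear combination $w_i$ of its coordinates has sub-Gaussian norm at most $B(Ew_i^2)^{1/2}$.*

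Case (b) contains case (a) and allows conditional heteroskedasticity.

### 3.2 The rate and the oracle property

Let $\varepsilon_n=\bar\rho\sqrt{k\ell/n}$.

**Theorem 1.** *Suppose Assumptions 1 and 2(a) hold and $\bar\rho\ge\rho(n/8)$. There are positive constants $c,C_2,C_3$, depending only on $(B,\kappa)$, such that if $\varepsilon_n\le c$, then*

$$P\big(\|\hat\theta-\theta_0\|\le C_3\varepsilon_n\big)\ge1-e^{-\ell}.$$

*On this event, $\hat{\mathcal A}=\{j:|\hat\theta_j|>C_3\varepsilon_n\}$ equals $\mathcal A$ provided $\eta>2C_3\varepsilon_n$.*

Under this separation, any estimator computed from the selected regressors and moments equals its oracle version with probability at least $1-e^{-\ell}$. For comparison, the squared error bound in Lemma 1 of CHL is of order at least $q/n$.

Two-step GMM is unavailable when $q>n$, so we give a direct method of inference. Let $X_S$ contain the $\hat p_0$ selected regressors and $Z_V$ the instruments not declared invalid. Compute $R_V$ from $Z_V$ as in (3), and set $\hat\Pi=Z_V'R_VX_S$. In a second independent sample of size $n$, let $P$ project onto the $\hat p_0$ constructed instruments $Z_V\hat\Pi$. Using that sample, form the Anderson–Rubin set

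$$\mathcal C=\big\{b\text{ supported on }S:\ n\|P(Y-Xb)\|^2\le\chi^2_{\hat p_0,1-\alpha}\|Y-Xb\|^2\big\}.$$

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $k$ is bounded, $\beta_0\ne0$, $Eu_i^2>0$, $\ell\to\infty$, $\varepsilon_n\to0$ and $\eta>2C_3\varepsilon_n$. Then $P(\beta_0\in\mathcal C)\to1-\alpha$ and $\sup_{b\in\mathcal C}\|b-\beta_0\|=O_p(\bar\rho/\sqrt n)$.*

### 3.3 Optimality: Regression without external instruments

Now take $Z_i=X_i$ and $F=I_q$. Any regressor may be relevant, endogenous, or both, and $G=[\Sigma,I_q]$. Identification comes from correlation among the regressors. It fails if $\Sigma$ is diagonal and $k\ge2$. If every square submatrix of $\Sigma$ is nonsingular, every nonzero null vector of $G$ has more than $q$ nonzero entries, so identification holds whenever $2k\le q$. This is the uniqueness argument of Donoho and Elad (2003).

Fix $B_0\ge4$. An *envelope* is a sequence $\lambda_1^*\ge\dots\ge\lambda_q^*\ge4$ with $\sum_j\lambda_j^*\le B_0q$. Define $\rho^*$ from it as in (1). Let $\mathcal P$ be the class of Gaussian laws with $Z_i=X_i$ and $F=I_q$ that satisfy Assumption 1 and have $\lambda_j\le\lambda_j^*$ for all $j$.

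**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Fix $B\ge C_0B_0$, $\kappa\le1/(C_0B_0)$ and $\gamma<1$. There is $c>0$ such that the statements below hold for all sufficiently large $q$, all $2\le k\le q^\gamma$, all $n\ge Jk\log q$ and every envelope.*

*(i) Every estimator $\tilde\beta$ satisfies*

$$\sup_{\mathcal P}P\Big(\|\tilde\beta-\beta_0\|^2\ge c\min\Big\{1,\ \rho^*(8n)^2\frac{k\log q}n\Big\}\Big)\ge\frac14.$$

*(ii) Every selector of $\mathcal A$ errs with probability at least $1/4$ under some law in $\mathcal P$ with $\eta^2\ge c\min\{1,\rho^*(8n)^2\log q/n\}$.*

*(iii) For estimators that are told $\mathcal A$, part (i) holds with the factor $\log q$ removed.*

For $n<Jk\log q$ the minimax error is bounded away from zero, since fewer observations cannot help.

**Corollary 1.** *Take $B,\kappa,q,k$ and the envelope as in Theorem 3, and let $\epsilon$ be below a small constant. The least sample size at which some estimator has $\|\tilde\beta-\beta_0\|\le\epsilon$ with probability at least $0.9$ throughout $\mathcal P$ is within constant factors of*

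$$n_\epsilon=\min\Big\{n:\ \frac{k\log q}{n}\Big(1+\frac1n\sum_{j>n}\lambda_j^{*2}\Big)\le\epsilon^2\Big\}.$$

*Estimator (5) attains this order. The constants depend only on $(B_0,B,\kappa,\gamma)$.*

For bounded $k$, parts (ii) and (iii) show that the separation in Theorem 1 and the diameter in Theorem 2 are also optimal, up to a constant factor in the sample size. These are worst-case statements over unknown eigenvectors. A sparse first stage, or one carried by strong factors, can permit faster rates.

### 3.4 Non-Gaussian data

Split the sample into three parts of size $\lfloor n/3\rfloor$, indicated by subscripts. Let $\hat G_a=[\hat\Gamma_a,F]$, and let $\hat y_2$ be the sample mean of $Z_iY_i$ in part 2. For a large constant $C_4$ depending on $B$, use (5) with

$$\hat S(\theta)=\hat G_1'\hat W(\hat G_2\theta-\hat y_2),\qquad \hat W=\Big(I+\frac{\hat\Sigma_3}{C_4(1+q/n)}\Big)^{-1}. \tag{6}$$

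**Theorem 4.** *Suppose Assumptions 1 and 2(b) hold and $\lambda_1\le\bar\lambda\le\infty$. Set*

$$\bar\rho^2=(1+q/n)\min\{\bar\lambda,\ 1+q/n\}.$$

*If $\varepsilon_n\le c$, the conclusions of Theorem 1 hold for the estimator based on (6), with constants depending only on $(B,\kappa)$.*

**Corollary 2.** *Consider all laws with $Z_i=X_i$ and $F=I_q$ that satisfy Assumptions 1 and 2(b) and have $\lambda_1\le\bar\lambda$, where $4\le\bar\lambda\le\infty$. Take $B,\kappa$ as in Theorem 3 with $B_0=5$, and let $q\to\infty$ with $2\le k\le q^\gamma$. A uniformly consistent estimator of $\beta_0$ exists if and only if*

$$\frac{k\log q}{n}\Big(1+\frac qn\Big)\min\Big\{\bar\lambda,\ 1+\frac qn\Big\}\to0.$$

*For fixed finite $\bar\lambda$ this means $qk\log q=o(n^2)$. For $\bar\lambda=\infty$ it means $q^2k\log q=o(n^3)$.*

### 3.5 The sign of the ridge

A positive ridge suffices for the broad classes in Corollary 2. It can fail at particular spectra where estimation is possible.

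Take $p=1$ and $s=0$, and use a ridge $r$ in place of $\hat r$. The stationary point of (4) is

$$\hat\beta(r)=\frac{X'A_rY}{X'A_rX},\qquad A_r=\frac{\operatorname{tr}(K+rI)^{-1}}nI-(K+rI)^{-1}.$$

For $r>0$ this is ridge two-stage least squares with the usual trace correction for bias.

**Proposition 1.** *Let $n^{3/2}\le q=o(n^2)$. There are Gaussian models satisfying Assumption 1, with $B=3$ and $\kappa=1/2$, in which $\hat\beta(r_n)$ is inconsistent for every nonrandom sequence $r_n\ge0$. In the same models, with $\bar\rho=\rho(n/8)$, we have $\hat r/q\xrightarrow{p}-1$ and $\hat\beta(\hat r)-\beta_0=O_p(\sqrt q/n)$.*

## 4 Computation

### 4.1 Tuning parameter selection

The spectrum need not be known, as the method of Lepski (1991) applies. Compute $\hat\theta^{(i)}$ with $\bar\rho=2^i$ for $i=0,\dots,I$, where $I$ is the last index with $\varepsilon^{(i)}=2^i\sqrt{k\ell/n}\le c$. Choose the smallest $i$ such that $\|\hat\theta^{(i)}-\hat\theta^{(j)}\|\le2C_3\varepsilon^{(j)}$ for all $j>i$.

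Suppose the first index $i^*$ with $2^{i^*}\ge\rho(n/8)$ is at most $I$. With probability at least $1-(I+1)e^{-\ell}$, the bound of Theorem 1 holds at every $i\ge i^*$. The chosen index is then at most $i^*$, and its error is at most $3C_3\varepsilon^{(i^*)}\le6C_3\rho(n/8)\sqrt{k\ell/n}$. This rule still uses $k$, $B$ and $\kappa$.

### 4.2 Optimization algorithm

Forming $R$ takes $O(n^2q+n^3)$ operations, after which (5) is a linear program in $2d$ variables. The Hessian of (4) can be indefinite. For this reason we constrain its gradient instead of minimizing a penalized criterion by least angle regression.

## 5 Conclusion

Under a sparse rank condition, simultaneous model and moment selection needs neither a known valid instrument nor fewer moments than observations. For Gaussian regression without external instruments, the sum of squared eigenvalues beyond the sample size determines the minimax sample size over an envelope. For sub-Gaussian data we obtain the exact consistency boundary in terms of the largest eigenvalue. We have not determined sharp constants or studied finite-sample performance. Whether the full spectral formula holds without normality remains open.

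## Appendix

The constants $c,C$ may change between lines. We use four standard facts; see Vershynin (2018) for (F1) and (F2).

**(F1)** For $1\le x\le n$, with probability at least $1-2e^{-x}$, a centered average of $n$ i.i.d. products of two sub-Gaussian variables is bounded in absolute value by $C\sqrt{x/n}$ times the product of their sub-Gaussian norms.

**(F2)** Let $\Xi$ be an $n\times N$ standard Gaussian matrix and $D\succeq0$ be diagonal. With probability at least $1-Ce^{-cn}$,

$$\|\Xi D\Xi'-\operatorname{tr}(D)I\|\le C(\sqrt n\|D\|_{HS}+n\|D\|),\qquad \|\Xi D\|\le C(\|D\|_{HS}+\sqrt n\|D\|).$$

If $N\le n$, the singular values of $\Xi$ are within $\sqrt N+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

**(F3)** (Pisier, 1986.) A locally Lipschitz function of a standard Gaussian vector satisfies $\|f-Ef\|_{L^x}\le C\sqrt x\,\big\|\,\|\nabla f\|\,\big\|_{L^x}$ for $x\ge1$.

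**(F4)** (Koltchinskii and Lounici, 2017.) Consider $n$ i.i.d. centered vectors, sub-Gaussian as in Assumption 2(b), with covariance $\Omega$. For $x\ge1$ put $a=(\operatorname{tr}\Omega+x\|\Omega\|)/n$. With probability at least $1-2e^{-x}$, the sample covariance satisfies $\|\hat\Omega-\Omega\|\le C(\sqrt{\|\Omega\|a}+a)$.

The first lemma reduces both upper bounds to a pair of concentration inequalities.

**Lemma A.1.** *Let Assumption 1 hold, and let $\hat S(\theta)=\hat S(\theta_0)+\hat H(\theta-\theta_0)$. Suppose there is a nonrandom $W\succeq\Sigma^{-1}/4$ such that, for all fixed $h,\tilde h$ and $1\le x\le c'n$, with probability at least $1-C'e^{-x}$,*

$$|h'\hat S(\theta_0)|\le C'\bar\rho\sqrt{\frac xn}\|h\|_*,\qquad |h'(\hat H-G'WG)\tilde h|\le C'\bar\rho\sqrt{\frac xn}\|h\|_*\|\tilde h\|_*. \tag{A.1}$$

*Then there are $c,C_2,C_3$, depending only on $(B,\kappa,c',C')$, such that $\varepsilon_n\le c$ implies $\|\hat\theta-\theta_0\|\le C_3\varepsilon_n$ with probability at least $1-e^{-\ell}/4$.*

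**Proof of Lemma A.1** Let $\nu=C_2\bar\rho\sqrt{\ell/n}$. Apply the first inequality to the coordinate vectors with $x=C\ell$. For large $C_2$, this makes $\theta_0$ feasible.

For each support of size at most $Jk$, take a $1/4$-net of the $\|\cdot\|_*$ unit sphere with at most $9^{Jk}$ points. Apply the second inequality to pairs of net points with $x=CJk\ell$. If $c$ is small, we obtain

$$|h'(\hat H-G'WG)h|\le\tfrac\kappa8\|h\|_*^2\quad\text{for all $Jk$-sparse }h.$$

The two events hold together with the stated probability. On them, set

$$A=\hat H-G'WG+\tfrac14G'\Sigma^{-1}G-\tfrac\kappa8I.$$

Assumption 1(iii) gives $h'Ah\ge0$ for $Jk$-sparse $h$. The diagonal entries of $G'\Sigma^{-1}G$ are at most $B$, so $A_{jj}\le B/2$.

We now use the transfer argument of Oliveira (2016). Given any $h\ne0$, let $\bar h$ be the average of $Jk$ independent vectors, each equal to $\|h\|_1\operatorname{sgn}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Then

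$$0\le E[\bar h'A\bar h]\le\Big(1-\frac1{Jk}\Big)h'Ah+\frac{B\|h\|_1^2}{2Jk}.$$

Because $W\succeq\Sigma^{-1}/4$, it follows that $h'\hat Hh\ge\frac\kappa8\|h\|^2-\frac B{Jk}\|h\|_1^2$ for every $h$.

Take $h=\hat\theta-\theta_0$. Minimality gives $\|h\|_1\le2\sqrt k\|h\|$, and feasibility gives $\|\hat Hh\|_\infty\le2\nu$. By the choice of $J$,

$$\tfrac\kappa{16}\|h\|^2\le h'\hat Hh\le4\nu\sqrt k\|h\|.$$

The claim follows with $C_3=64C_2/\kappa$. **Q.E.D.**

Under Assumption 2(a), write all the data as linear functions of an $n\times N$ standard Gaussian matrix $\Xi$, with $N\ge n$, whose first $q$ columns are the standardized principal components of $Z$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q,0,\dots,0)$, so that $K=\Xi\Lambda\Xi'$.

Let subscript 1 denote the indices $j\le n/4$ and subscript 2 the rest. Put $T=\operatorname{tr}\Lambda_2$. If $\bar\rho\ge\rho(n/8)$, then $\|\Lambda_2\|\le\bar\rho$ and $\|\Lambda_2\|_{HS}\le\sqrt n\bar\rho$. By (F2), for large $C_1$, the event

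$$\mathcal E=\big\{\|\Xi_2\Lambda_2\Xi_2'-TI\|\le nL,\quad \|\Xi_2\Lambda_2\|\le\sqrt nL,\quad s_{\min}(\Xi_1)\ge\sqrt n/4\big\}$$

has probability at least $1-Ce^{-cn}$. Here $s_{\min}$ is the least singular value.

**Lemma A.2.** *Let $\bar\rho\ge\rho(n/8)$, let $n$ exceed an absolute constant, and let $r$ be nonrandom with $5nL\le T+r\le8nL$. Put $R=(K+rI)^{-1}$, $M=\Xi'R\Xi$ and $U=LI+\Lambda$. There is a nonrandom $m\in[c/L,1/L]$ such that, with $\bar M=m(I+m\Lambda)^{-1}$, the following holds. For fixed $a,b$ and $1\le x\le cn$, with probability at least $1-Ce^{-x}$,*

$$|a'(M-\bar M)b|\le CL\sqrt{x/n}\,\|U^{-1}a\|\|U^{-1}b\|,\qquad |\operatorname{tr}R/m-1|\le C\sqrt{x/n}.$$

**Proof of Lemma A.2** *Step 1: a cutoff.* Let $\chi\in[0,1]$ be a product of three piecewise linear functions of the quantities defining $\mathcal E$. Choose it to equal one on $\mathcal E$ and to vanish if any of the three bounds fails by a factor of two. It is invariant to changing the sign of a column of $\Xi$.

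The gradients of the three quantities have norms at most $2\|\Xi_2\Lambda_2\|$, $\|\Lambda_2\|$ and $1$. Hence $\|\nabla\chi\|\le C/\sqrt n$ almost everywhere.

*Step 2: bounds on the support of $\chi$.* There, $A=\Xi_2\Lambda_2\Xi_2'+rI$ has eigenvalues in $[3nL,10nL]$. Since $R^{-1}=A+\Xi_1\Lambda_1\Xi_1'$ and the second term has rank at most $n/4$,

$$\|R\|\le\frac1{3nL},\qquad \frac cL\le\operatorname{tr}R\le\frac1{3L}.$$

We have $\|R\Xi_2\Lambda_2\|\le C/\sqrt n$ directly. The identity $R\Xi_1\Lambda_1\Xi_1'=I-RA$ and the bound on $s_{\min}(\Xi_1)$ give the same bound for $R\Xi_1\Lambda_1$. Thus

$$\|R\Xi\Lambda\|\le C/\sqrt n. \tag{A.2}$$

Let $\Psi=\Lambda-\Lambda M\Lambda$. Its $(1,2)$, $(2,1)$ and $(2,2)$ blocks have norm at most $CL$, by (A.2) and the bound on $\Xi_2\Lambda_2$. The remaining block satisfies $\Xi_1\Psi_{11}=AR\Xi_1\Lambda_1$, which has norm at most $C\sqrt nL$. Therefore $\|\Psi\|\le CL$.

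*Step 3: concentration.* For unit vectors $a,b$, put $\zeta_a=1+\|\Xi a\|/\sqrt n$ and

$$f=\frac{a'(UMU-\Lambda)b}L=a'\Big(LM+\Lambda M+M\Lambda-\frac\Psi L\Big)b.$$

Step 2 gives $|f|\le C\zeta_a\zeta_b$. Since $(I-\Lambda M)U=L(I-\Lambda M)+\Psi$, it also gives

$$\|R\Xi Ua\|\le C\zeta_a/\sqrt n,\qquad \|(I-\Lambda M)Ua\|\le CL\zeta_a.$$

Differentiating,

$$dM=(I-M\Lambda)(d\Xi)'R\Xi+\Xi'R(d\Xi)(I-\Lambda M).$$

Consequently $\|\nabla(\chi f)\|\le C\zeta_a\zeta_b/\sqrt n$. For $x\le n$, the $L^x$ norm of $\zeta_a\zeta_b$ is bounded by a constant. Also $\nabla\operatorname{tr}R=-2R^2\Xi\Lambda$, so $\|\nabla(\chi\operatorname{tr}R)\|\le C/(L\sqrt n)$.

Define $m=E[\chi\operatorname{tr}R]$, which lies in $[c/L,1/L]$. By (F3),

$$\|\chi f-E\chi f\|_{L^x}+L\|\chi\operatorname{tr}R-m\|_{L^x}\le C\sqrt{x/n}. \tag{A.3}$$

*Step 4: the mean.* By sign symmetry, $E[\chi(UMU-\Lambda)/L]$ is diagonal. Fix $j$, let $\xi_j$ be column $j$ of $\Xi$, and set

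$$R_j=(K+rI-\lambda_j\xi_j\xi_j')^{-1},\qquad z_j=\xi_j'R_j\xi_j.$$

On $\mathcal E_j=\mathcal E\cap\{\|\xi_j\|^2\le4n\}$ we have $0\prec R_j\preceq I/(nL)$. This last property does not involve $\xi_j$. Given any such $R_j$, the variable $z_j$ has mean $\operatorname{tr}R_j$ and variance at most $2/(nL^2)$. Moreover, $|\operatorname{tr}R_j-\operatorname{tr}R|\le1/(nL)$. With (A.3), this yields

$$E[(z_j-m)^2\,1_{\mathcal E_j}]\le C/(nL^2).$$

By the Sherman–Morrison formula, the $j$th diagonal entry of $(UMU-\Lambda)/L$ is $\varphi_j(z_j)$, where

$$\varphi_j(z)=\frac1L\Big[\frac{(L+\lambda_j)^2z}{1+\lambda_jz}-\lambda_j\Big].$$

We have $|\varphi_j(m)|\le C$, and $|\varphi_j'(z)|\le CL$ for $z\ge m/2$. The complement of $\mathcal E_j\cap\{z_j\ge m/2\}$ has probability at most $C/n$, and $\chi f$ has bounded second moment. Cauchy–Schwarz therefore shows that the $j$th diagonal entry of the mean is within $C/\sqrt n$ of $\varphi_j(m)$.

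The numbers $\varphi_j(m)$ form the diagonal matrix $(U\bar MU-\Lambda)/L$. Markov's inequality applied to (A.3), together with $\chi=1$ on $\mathcal E$, now gives

$$|a'U(M-\bar M)Ub|\le CL\sqrt{x/n}$$

with the required probability, and it gives the trace bound. Substituting the normalized vectors $U^{-1}a$ and $U^{-1}b$ completes the proof. **Q.E.D.**

**Proof of Theorem 1** On $\mathcal E$, $|\operatorname{Eigmin}(K)-T|\le nL$. Hence $T+\hat r\in[5nL,8nL)$, and $\hat r$ takes one of at most three nonrandom values. Fix one of them.

For a linear combination $w=\Xi a$ of the data columns and $t\in\mathbb R^q$, define the quadratic form

$$\hat{\mathcal Q}(w,t)=\|t\|^2+\frac{\|w\|^2}{n\hat m}-\Big(\frac w{\hat m}+Zt\Big)'R\Big(\frac w{\hat m}+Zt\Big).$$

Let $b$ contain the coordinates of $t$ in the eigenbasis of $\Sigma$, padded with zeros. Then $Zt=\Xi\Lambda^{1/2}b$, and $E[Z_iw_i]$ has coordinates $\Lambda^{1/2}a$. We have the identity

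$$b_j^2+\frac{a_j^2}m-\frac{m(a_j/m+\sqrt{\lambda_j}b_j)^2}{1+m\lambda_j}=\frac{(\sqrt{\lambda_j}a_j-b_j)^2}{1+m\lambda_j}.$$

So replacing $(M,\hat m,\|w\|^2/n)$ by $(\bar M,m,\|a\|^2)$ turns $\hat{\mathcal Q}$ into

$$\mathcal Q(w,t)=(E[Z_iw_i]-t)'W(E[Z_iw_i]-t),\qquad W=(I+m\Sigma)^{-1}\succeq\Sigma^{-1}/2.$$

To bound the replacement error, take $\|a\|,\|b\|\le1$ and put $\delta=\sqrt{x/n}$. Then $\|U^{-1}a\|\le1/L$ and $\|U^{-1}\Lambda^{1/2}b\|\le L^{-1/2}$. By Lemma A.2, the errors in $w'Rw$, $w'RZt$ and $t'Z'RZt$ are at most $C\delta/L$, $C\delta/\sqrt L$ and $C\delta$. Their nonrandom counterparts have sizes at most $m$, $\sqrt m$ and $1$. The errors in $\|w\|^2/n$ and $\hat m/m$ are at most $C\delta$. By homogeneity,

$$|\hat{\mathcal Q}(w,t)-\mathcal Q(w,t)|\le CL\sqrt{x/n}\,(Ew_i^2+\|t\|^2)$$

with probability at least $1-Ce^{-x}$. Polarization gives the corresponding bound for the bilinear forms.

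For $h=(v',t')'$ we have $\hat Q(\theta_0+h)=\hat{\mathcal Q}(u-Xv,F\tau_0+Ft)$. By (2), the pair $(u,F\tau_0)$ lies in the kernel of $\mathcal Q$. Its norm is bounded, because

$$\kappa\|\tau_0\|^2\le\tau_0'F'\Sigma^{-1}F\tau_0\le Eu_i^2\le B.$$

Thus (A.1) holds. Apply Lemma A.1 to each of the three ridge values, and note that $P(\mathcal E^c)\le e^{-\ell}/4$ when $c$ is small. This proves the error bound. The selection statement follows from the triangle inequality. **Q.E.D.**

**Proof of Theorem 2** By Theorem 1, we may take $S$ and $V$ to be the true sets. Let $\Sigma_V$ be the covariance of the valid instruments and $\Gamma_V=E[Z_{Vi}X_{Si}']$. By interlacing, the index (1) for $\Sigma_V$ is at most that for $\Sigma$. Minimizing in Assumption 1(iii) over $t$ supported on the invalid moments gives $\Gamma_V'\Sigma_V^{-1}\Gamma_V\succeq\kappa I$.

Apply Lemma A.2 to $Z_V$, again for each of the three possible ridge values. Write $X_S=\Xi D$, where $D$ has bounded norm and boundedly many columns. Then

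$$\Gamma_V'\hat\Pi=D'\Lambda MD=m\Gamma_V'(I+m\Sigma_V)^{-1}\Gamma_V+O_p(n^{-1/2}).$$

The leading matrix is at least $(m\kappa/2)I$, and $m\sqrt n\to\infty$. By (A.2), $\|\hat\Pi'\Sigma_V\hat\Pi\|=\|\Lambda MD\|^2\le C$ with probability tending to one.

Condition on the first sample and standardize the constructed instruments. Their covariance with $X_{Si}$ has least singular value at least $c/\bar\rho$. Its sample version has error $O_p(n^{-1/2})=o_p(1/\bar\rho)$. So in the second sample, with probability tending to one, $\|PX_Sv\|\ge c\sqrt n\|v\|/\bar\rho$ for all $v$.

By normality, $u$ is independent of $P$. Hence $n\|Pu\|^2/\|u\|^2$ is asymptotically chi-squared with $|S|$ degrees of freedom, which proves coverage. For $b\in\mathcal C$ and $v=b_S-\beta_{0S}$,

$$c\sqrt n\|v\|/\bar\rho-\|Pu\|\le Cn^{-1/2}\|u-X_Sv\|\le O_p(1)(1+\|v\|).$$

Since $\|Pu\|=O_p(1)$ and $\sqrt n/\bar\rho\to\infty$, the diameter bound follows. **Q.E.D.**

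**Proof of Theorem 3** *Step 1: a family of models.* Let $q_0=\lfloor q/4\rfloor$ and $q_1=q-2q_0$. For $1\le g\le\lfloor q_1/(2n)\rfloor$ put $\mu_g=\lambda^*_{2ng}$. Let $\Lambda_c$ be the $q_1\times q_1$ diagonal matrix that lists each $\mu_g$ exactly $2n$ times, with remaining entries equal to one.

Draw independently $Y_i\sim N(0,1)$, $X_i^c\sim N(0,\Lambda_c)$ and

$$\binom{X_i^a}{X_i^0}\sim N\left(0,\begin{pmatrix}2I_{q_0}&I_{q_0}\\ I_{q_0}&2I_{q_0}\end{pmatrix}\right).$$

For a $\lfloor k/2\rfloor$-sparse $\omega\in\mathbb R^{q_0}$ with $\|\omega\|\le1$, and an orthogonal matrix $O$ of order $q-q_0$, set

$$X_i^b=X_i^0+\omega Y_i,\qquad X_i=\begin{pmatrix}X_i^a\\ O\binom{X_i^b}{X_i^c}\end{pmatrix}.$$

Call this law $P_{\omega,O}$. It satisfies (2) with $\beta_0=(\omega',0')'$, $\tau_0=(-2\omega',0')'$ and $Eu_i^2\le3$. The $(a,b)$ block of its covariance has eigenvalues in $[1,4]$. Hence $1\le\lambda_j\le\lambda_j^*$ for all $j$.

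*Step 2: membership in $\mathcal P$.* Let $O$ be Haar distributed and put $\Pi=[I_{q_0},0]O'$. For a fixed unit vector $x$, $O'x$ is uniform on the sphere. Apply concentration on the sphere and a union bound over nets of sparse unit vectors, of log-cardinality at most $CJk\log q=o(q)$. For large $q$, with probability at least $3/4$, all $Jk$-sparse $x_1,x_2$ satisfy

$$\|\Pi x_2\|^2\ge\tfrac14\|x_2\|^2,\qquad |x_1'\Pi x_2|\le\tfrac18\|x_1\|\|x_2\|,$$

$$x_2'O\operatorname{diag}(3I,\Lambda_c)O'x_2\le CB_0\|x_2\|^2.$$

The first bound uses $q_0/(q-q_0)\to1/3$. For the third, the diagonal matrix has trace at most $CB_0q$ and norm at most $\max\{3,B_0q/(2n)\}$, while $Jk\log q\le\min\{n,q\}$. The constant in it is therefore absolute.

On this event, for every $\omega$, we have $E(X_i'v)^2\le CB_0\|v\|^2$ for $Jk$-sparse $v$, and

$$\|x_1+\Pi x_2\|^2\ge\tfrac18(\|x_1\|^2+\|x_2\|^2). \tag{A.4}$$

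Take a $Jk$-sparse $h=(v',t')'$, and partition $v$ and $t$ into their first $q_0$ coordinates and the rest. After undoing the rotation, the $a$ and $b$ blocks of $\Sigma v+t$ are

$$g_a=2v_1+t_1+\Pi v_2,\qquad g_b=v_1+\Pi t_2+(2I+\omega\omega')\Pi v_2.$$

By (A.4), $\|2v_1+t_1\|+\|v_2\|\le C\|g_a\|$ and $\|v_1\|+\|t_2\|\le C(\|g_b\|+\|v_2\|)$. Therefore

$$h'G'\Sigma^{-1}Gh\ge\tfrac14(\|g_a\|^2+\|g_b\|^2)\ge c\|h\|^2\ge\|h\|_*^2/(C_0B_0).$$

So with Haar probability at least $3/4$, every $P_{\omega,O}$ belongs to $\mathcal P$.

*Step 3: a testing bound.* Write $\rho=\rho^*(8n)$. Let $\mathcal V$ be any set of $M\ge100$ admissible vectors, with $\log M\le n$, whose norms are at most $\delta$, where

$$\delta^2=c_1\min\{1,\rho^2\log M/n\}.$$

Draw $\omega$ uniformly from $\mathcal V$ and $O$ independently from Haar measure. We claim that, for a small absolute $c_1$, no rule identifies $\omega$ with probability above $1/2$.

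If $\rho^2\le2$, reveal $O$. The Kullback–Leibler divergence of the sample from its law at $\omega=0$ is $n\|\omega\|^2/3\le c_1\log M$. Fano's inequality proves the claim.

Suppose $\rho^2>2$, so that $q>8n$, and put $\sigma^2=\sum_g\mu_g^2$. Since the envelope is nonincreasing and $q_1\ge q/2$,

$$2n\sigma^2\ge\sum_{2n\le j\le q_1}\lambda_j^{*2}\ge\frac13\sum_{j>8n}\lambda_j^{*2}\ge\frac43n\rho^2. \tag{A.5}$$

Given the unrotated data, the law of $[X^b,X^c]O'$ depends only on the Gram matrix

$$X^bX^{b\prime}+X^cX^{c\prime}=X^0X^{0\prime}+H_\omega+W_0+\sum_g\mu_gW_g.$$

Here the $W_g$ are independent $n\times n$ standard Wishart matrices with $2n$ degrees of freedom, $W_0$ comes from the remaining columns of $X^c$, and

$$H_\omega=X^0\omega Y'+Y\omega'X^{0\prime}+\|\omega\|^2YY',\qquad E\|H_\omega\|_{HS}^2\le Cn^2\delta^2.$$

Divide the shift among the summands, as in the proof of Stam's (1959) inequality, by setting $\Delta_g=\mu_gH_\omega/\sigma^2$. Then $\sum_g\mu_g\Delta_g=H_\omega$. The data can thus be simulated, without knowing $\omega$, from $(Y,X^a,X^0,W_0)$ and the matrices $W_g+\Delta_g$. It suffices to prove the claim in this more informative experiment.

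The law of $(Y,X^a,X^0,W_0)$ does not depend on $\omega$. Each $W_g$ has density proportional to $\det(W)^{(n-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite matrices. Put

$$D_1=\frac12\sum_g\operatorname{tr}\big[(I-(n-1)W_g^{-1})\Delta_g\big],\qquad D_2=\sum_g\operatorname{tr}\big[(W_g^{-1}\Delta_g)^2\big].$$

If $D_2\le1/4$, all eigenvalues of every $W_g^{-1}\Delta_g$ lie in $[-1/2,1/2]$. There, $\log(1+z)\ge z-z^2$. The log likelihood ratio of $\omega$ against $0$, evaluated at data generated under $\omega$, is then at most $D_1+nD_2/2$.

The inverse Wishart moments are (von Rosen, 1988)

$$EW_g^{-1}=\frac I{n-1},\qquad E[W_g^{ij}W_g^{kl}]=\frac{(n-2)\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{n(n-1)(n-3)},$$

where $W_g^{ij}$ is an entry of $W_g^{-1}$ and $\delta_{ij}$ is Kronecker's symbol. Given $H_\omega$, the summands of $D_1$ are independent and centered. Using $(\operatorname{tr}\Delta_g)^2\le n\|\Delta_g\|_{HS}^2$ and (A.5), we obtain

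$$ED_2\le\frac{C\,E\|H_\omega\|_{HS}^2}{n^2\sigma^2}\le\frac{Cc_1\log M}n,\qquad ED_1^2=\frac{n-1}2ED_2\le Cc_1\log M.$$

For small $c_1$, both $D_1$ and $nD_2$ are at most $\frac14\log M$ with probability at least $0.9$. On that event $D_2\le1/4$ and the likelihood ratio is at most $\sqrt M$. Any rule $\hat\omega$ therefore satisfies

$$\frac1M\sum_\omega P_\omega(\hat\omega=\omega)\le0.1+\frac{\sqrt M}M\sum_\omega P_0(\hat\omega=\omega)\le0.2.$$

This proves the claim. By Step 2, every rule errs with probability at least $1/4$ under some $P_{\omega,O}\in\mathcal P$.

*Step 4: three choices of $\mathcal V$.* Let $k'=\lfloor k/2\rfloor$.

For (i), the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives $k'$-sparse vectors of norm $\delta$, at mutual distance at least $\delta/2$, with $ck\log q\le\log M\le k\log q$. An estimator with error below $\delta/4$ would identify $\omega$.

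For (ii), take $\mathcal V=\{\delta e_j:j\le q_0\}$. The support identifies $\omega$, and $\eta=\delta$.

For (iii), a volume comparison gives $100^{k'}$ vectors in the ball of radius $\delta$, with a common support of size $k'$ and mutual distance at least $\delta/200$. Here $\log M$ is of order $k$, and $\mathcal A$ is the same for every member. **Q.E.D.**

**Proof of Corollary 1** The function $D(x)=\rho^*(x)^2k\log q/x$ satisfies $D(ax)\le D(x)/a$ for $a\ge1$. Theorem 1, with $\bar\rho=\rho^*(n/8)$ and $\ell=\log(4q)$, gives squared error at most $CD(n/8)$. This is at most $\epsilon^2$ when $n\ge Cn_\epsilon$.

Conversely, suppose accuracy $\epsilon$ is attained with $n$ observations. For small $\epsilon$, Theorem 3 and the remark after it force $n\ge Jk\log q$ and $D(8n)\le C\epsilon^2$. Hence $D(C'n)\le\epsilon^2$ for a constant integer $C'$, so $n_\epsilon\le C'n$. **Q.E.D.**

**Proof of Theorem 4** Put $r=C_4(1+q/n)$. The covariance of $(\Sigma+rI)^{-1/2}Z_i$ has norm at most one and trace at most $Bn/C_4$. By (F4), for large $C_4$,

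$$\tfrac12(\Sigma+rI)\preceq\hat\Sigma_3+rI\preceq\tfrac32(\Sigma+rI)$$

with probability at least $1-Ce^{-cn}$. Condition on part 3 of the sample and on this event. Then $\hat W\succeq\Sigma^{-1}/3$. The matrix $D=\Sigma^{1/2}\hat W\Sigma^{1/2}$ has $\|D\|\le2\min\{\bar\lambda,r\}$ and $\operatorname{tr}D\le2Bq$. Thus

$$\|D\|^2+\|D\|_{HS}^2/n\le C\bar\rho^2.$$

Applying (F4) to $D\Sigma^{-1/2}Z_i$ gives $\|D\Sigma^{-1/2}Z_{(1)}'\|\le C\sqrt n\bar\rho$ with probability at least $1-Ce^{-cn}$, where $Z_{(1)}$ stacks part 1.

Fix $h=(v',t')'$ and $\tilde h=(\tilde v',\tilde t')'$. Put $a=\hat W\hat G_1h$ and $\tilde a=\hat WG\tilde h$. The preceding bound and (F1) give $\|\Sigma^{1/2}a\|\le C\bar\rho\|h\|_*$ with probability at least $1-Ce^{-cn}$. Also

$$\|\Sigma^{1/2}\tilde a\|\le\|D\|\|\Sigma^{-1/2}G\tilde h\|\le C\bar\rho\|\tilde h\|_*.$$

Let $\bar e_2$ be the mean of $Z_iu_i-F\tau_0$ in part 2. Then

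$$h'\hat S(\theta_0)=-a'\bar e_2,\qquad h'(\hat H-G'\hat WG)\tilde h=a'(\hat\Gamma_2-\Gamma)\tilde v+\tilde a'(\hat\Gamma_1-\Gamma)v.$$

The vector $a$ is independent of part 2, and $\tilde a$ is independent of part 1. Applying (F1) to the three terms gives (A.1) with $W=\hat W$. Lemma A.1 completes the proof. **Q.E.D.**

**Proof of Corollary 2** Sufficiency is Theorem 4 with $\ell=\log(4q)$. For necessity we apply Theorem 3 and the remark after it.

If $q<128n$, then $\bar\rho$ is bounded, and we use the constant envelope $\lambda_j^*=4$. Otherwise put $\mu=\min\{\bar\lambda,q/(32n)\}\ge4$. Take $\lambda_j^*=\mu$ for $j\le q/\mu$ and $\lambda_j^*=4$ for larger $j$. This envelope sums to at most $5q$ and has $\sum_{j>8n}\lambda_j^{*2}\ge q\mu/2$. In both cases $\rho^*(8n)\ge c\bar\rho$.

The two special cases follow because $k\log q\le q$ eventually. **Q.E.D.**

**Proof of Proposition 1** Let $\Sigma$ have $\lfloor n/8\rfloor$ eigenvalues equal to $10q/n$ and the rest equal to one. Rotate it to have a constant diagonal, which is then at most 3. Let $X_i$ be a principal component with eigenvalue one, and let $u_i$ be an independent standard normal. Assumption 1 holds with $k=1$, $B=3$ and $\kappa=1/2$.

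Here $\rho(n/8)^2\le1+8q/n$. Since $T=q-\lfloor n/4\rfloor$ and $nL=o(q)$, we have $\hat r/q\xrightarrow{p}-1$. By (A.1), $\hat\beta(\hat r)-\beta_0=-\hat S(\theta_0)/\hat H=O_p(\sqrt q/n)$.

Now take $r=r_n\ge0$. The matrix $K_0=K-XX'$ is independent of $X$. By (F2), with probability tending to one, it has $\lfloor n/8\rfloor$ eigenvalues in $[4q,21q]$ and all others in $[q/2,2q]$. Define $A_r^0$ from $K_0$ as $A_r$ is defined from $K$, and put $a=q/(q+r)^2$. Then, with constants that do not depend on $r$,

$$\operatorname{tr}A_r^0=0,\qquad \|A_r^0\|\le Ca,\qquad \|A_r^0\|_{HS}\ge ca\sqrt n.$$

The resolvent identity gives $\|A_r-A_r^0\|\le Can/q$ with probability tending to one. Conditioning on $K_0$, we obtain

$$X'A_rX=O_p(a\sqrt n+an^2/q)=O_p(a\sqrt n),$$

while $\|A_rX\|\ge ca\sqrt n$ with probability tending to one. Given $(X,Z)$, the error $\hat\beta(r)-\beta_0$ is centered normal with standard deviation $\|A_rX\|/|X'A_rX|$. This does not tend to zero in probability. **Q.E.D.**
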